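# Exact Implementations of Lazy Counterfactual Programs

Claude

*Autonomous unpublished manuscript*

**Abstract.** A *lazy* program tells each agent to omit its next action whenever it believes that a common goal would be met without it. Halpern and Moses introduced programs of this kind and gave protocols that obey them in the runs that actually occur. We ask when a protocol can obey them in every local state, including states reached only after a deviation. We consider finitely many agents in synchronous contexts where every history can be continued under every protocol. Runs are ranked by their number of deviations, and the closest counterfactual runs are all those in which the protocol is resumed. In this setting, the lazy programs for a specification have exact implementations in all contexts if and only if the specification is a safety property. For finite contexts given as trees, finding an implementation is PLS-complete. For finite-state contexts with perfect recall, a computable default protocol, and the goal of avoiding bad states, an oracle for true arithmetic always suffices to compute an implementation, and is sometimes necessary.

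## 1 Introduction

In a *knowledge-based program* [Fagin, Halpern, Moses, and Vardi 1995, 1997], an agent chooses its actions by testing what it knows. Halpern and Moses [2004] added tests for belief and counterfactuals, so that an agent can be told to stop working once its work is no longer needed. Their example involves a sender $S$ that must get a bit to a receiver $R$. The sender runs the program $\mathsf{BT}^{>}$:

$$\textbf{if } B_S(do(S,\mathsf{skip}) > \Diamond \mathit{recbit}) \textbf{ then } \mathsf{skip} \textbf{ else } \mathsf{sendbit}.$$

That is, $S$ stays silent if it believes that the bit would eventually arrive were it to stay silent in this round.

Suppose that messages are reliably delivered, and consider the protocol that sends the bit at time 0 and never again. It agrees with the program at time 0, since without that message the bit would never arrive. It also agrees afterwards, since the bit is on its way. Halpern and Moses say that such a protocol *de facto implements* the program: the two agree in all local states that arise when the protocol is followed.

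Now consider the state that $S$ would be in at time 1 had it stayed silent at time 0. There the program says to send, while the protocol says to skip. So the reason that $S$ has for sending at time 0 is that it would disobey the program at time 1. A game theorist would call this an incredible threat.

Halpern and Moses also define *implementation* proper, which requires agreement in all local states. We sometimes call this *exact* implementation, for emphasis. For knowledge-based programs, they show that every de facto implementation can be turned into an exact one. With counterfactuals, changing a protocol in states that never arise can change the outcome of tests in states that do. Their positive results for counterfactual programs concern de facto implementation only. This leaves a natural question: *for which goals can such a program be implemented exactly?*

We study the question for any finite number of agents, each of which runs

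$$\textbf{if } B_i(do(i,\mathsf{skip}) > \varphi) \textbf{ then } \mathsf{skip} \textbf{ else } Q_i.$$

Here $Q$ is a default protocol and the goal $\varphi$ is a property of runs. Contexts are synchronous, and every history can be continued under every protocol. Belief and closeness are interpreted using two of the choices proposed by Halpern and Moses. Runs with fewer deviations are more likely, and a counterfactual action may be followed by any continuation that obeys the protocol.

Under these assumptions, the specifications that can be implemented in every context are precisely the *safety properties*, those whose violations always show up in finite time (Theorem 3.5). The negative half is a form of the paradox of Yablo [1993]. A similar argument shows that $\mathsf{BT}^{>}$ has no exact implementation in any of the three contexts for which it was designed (Proposition 3.6).

The positive half must deal with a circularity. What an agent believes depends on the protocol at earlier times, while what would happen if it skipped depends on the protocol at later times. The existence theorem of Fagin et al. [1997], which needs tests that depend only on the past, therefore does not apply. We proceed instead by induction on the *number of deviations* needed to reach a local state.

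We then determine what exactness costs. For finite contexts given as trees, finding an implementation is PLS-complete (Theorem 4.1). It remains hard when $Q$ is already a de facto implementation and we want only the actual runs of an exact one. In finite-state contexts with perfect recall, where $Q$ is computable and the goal is to avoid bad states, our construction uses one Turing jump for each deviation. The resulting bound is tight: there is such a context in which every implementation computes the set of true sentences of arithmetic (Theorem 4.2). By comparison, van der Meyden [1996] shows that in these contexts knowledge-based programs without temporal operators can be executed in polynomial space.

The closest earlier work on counterfactual programs is that of Halpern and Petride [2007], who give such a program for global function computation and relate it to known leader-election protocols. The distinction between de facto and exact implementation parallels that between Nash and perfect equilibrium [Selten 1975]; see Halpern and Moses [2007] for the connection between programs and solution concepts. In game theory, upper semicontinuous payoffs, the analogue of safety, are known to give subgame-perfect $\varepsilon$-equilibria under perfect information [Purves and Sudderth 2011]. Finding a pure perfect equilibrium of a potential game is PLS-complete [Anagnostides et al. 2025]. These results do not cover lazy programs. Our agents have imperfect information, and they do not maximize a common payoff: an agent acts whenever skipping might fail, even if acting is no better.

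Section 2 reviews the semantics. Section 3 characterizes the implementable goals, and Section 4 considers the complexity of implementations. Section 5 discusses some remaining questions.

## 2 Giving semantics to lazy programs

We recall what we need of the framework of Halpern and Moses [2004], and add some notation.

There are $n$ agents and an environment. A *global state* consists of a local state for each of them. A *context* $\gamma$ specifies the initial global states, a possibly nondeterministic protocol for the environment, the effect of each joint action, and a set of admissible infinite sequences of global states. The environment's state records the last joint action. We let the actions available to an agent depend on its local state, but $\mathsf{skip}$ is always available. The agents' protocols are deterministic throughout: they map local states to available actions.

A *history* is a finite sequence of global states that can be generated from an initial state by the environment's protocol and any available actions of the agents. A *run* is an admissible infinite sequence all of whose finite prefixes are histories. Thus, a run need not follow any particular protocol. We treat the local states of different agents as distinct, and consider only those that occur in some history.

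We make two assumptions about contexts.

* **A1 (synchrony).** Each local state $\ell$ of an agent occurs at only one time, denoted $\mathit{time}(\ell)$.
* **A2 (continuation).** For every history $h$ and joint protocol $P$, some run extends $h$ and follows $P$ from the end of $h$ on.

Both hold in the three contexts of Halpern and Moses. In $\gamma_1$, messages arrive within five rounds. In $\gamma_2$, they arrive eventually. In $\gamma_3$, delivery is guaranteed only for a message that is sent infinitely often. In all three, agents know the time and remember the messages they have sent and received.

A *goal* $\varphi$ is a set of runs. We view it as a formula that holds at a point $(r,m)$ iff $r\in\varphi$. For example, $\Diamond\mathit{recbit}$ is a goal, because $\mathit{recbit}$ stays true once it is true. A protocol *achieves* $\varphi$ if all the runs that follow it satisfy $\varphi$. Given a joint protocol $Q$, let $\mathsf{Lazy}(Q,\varphi)$ be the joint program displayed in the introduction. An agent for which $Q_i$ always skips, such as the receiver $R$, always skips in this program too.

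To evaluate the tests relative to a protocol $P$, we need a ranking and a notion of closeness.

For the ranking, we use the generator that Halpern and Moses call $\sigma^*$. The *rank* $\kappa_P(r)$ of a run $r$ is the number of pairs $(i,m)$ such that agent $i$'s action at time $m$ is not the one that $P$ prescribes. The rank of a history is defined in the same way. The rank $\kappa_P(\ell)$ of a local state is the least rank of a history that ends with $\ell$. Note that $\kappa_P(\ell)\le n\cdot\mathit{time}(\ell)$. An agent in state $\ell$ *believes* a formula if the formula holds, at that time, in all the runs of least rank that pass through $\ell$.

For closeness, we use the sets that Halpern and Moses call $\mathtt{close}$, at all points. If $i$ performs the available action $\mathsf a$ at $(r,m)$, then the only closest point satisfying $do(i,\mathsf a)$ is $(r,m)$. Otherwise, the closest points are all points $(r',m)$ such that $r'$ agrees with $r$ through time $m$, has $i$ perform $\mathsf a$ at time $m$, and in every other respect follows $P$ from time $m$ on. The formula $do(i,\mathsf a)>\varphi$ holds if $\varphi$ holds at all the closest points. (These sets come from a single order. Put $(r,m)$ first. Next put the points with the same past and no further deviation, then those with the same past and exactly one further deviation, made at time $m$, and then all other points.)

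A protocol $P$ *implements* a program if, when the tests are evaluated relative to $P$, the program and $P$ prescribe the same action in every local state. It *de facto implements* the program if this is so in the local states of rank 0.

Let $L$ be the set of local states in which $Q$ does not skip. We identify a set $X\subseteq L$ with the protocol that skips in the states of $X$ and follows $Q$ elsewhere. Every implementation of $\mathsf{Lazy}(Q,\varphi)$ has this form. Moreover, $X$ is an implementation iff it consists of exactly those states of $L$ at which the test holds relative to $X$.

Given $X$ and $\ell\in L$, a *test run* for $\ell$ is a run that

1. begins with a history of rank $\kappa_X(\ell)$ ending with $\ell$,
2. has the agent skip at $\ell$, and
3. otherwise follows $X$ from $\mathit{time}(\ell)$ on.

**Lemma 2.1.** *The test holds at $\ell$ relative to $X$ iff every test run for $\ell$ satisfies $\varphi$.*

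**Proof.** By A2, every history of rank $\kappa_X(\ell)$ that ends with $\ell$ extends to a run with no further deviation. These extensions are exactly the runs of least rank through $\ell$. If $\ell\in X$, they are the test runs, and at $\ell$ each is its own closest run. If $\ell\notin X$, the test runs are exactly the runs closest to them in which the agent skips at $\ell$. ∎

## 3 Safety and Implementation

Following Alpern and Schneider [1985], we call $\varphi$ a *safety goal* if every run that violates $\varphi$ has a *bad prefix*, that is, a finite prefix such that every run extending it violates $\varphi$. In this section we show that lazy programs for safety goals can always be implemented, and then turn to other goals.

### 3.1 Ranks

Changing a protocol changes the ranks, and hence the agents' beliefs. Our first lemma limits this effect. Let $D_k(X)=\{\ell\in L:\kappa_X(\ell)<k\}$.

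**Lemma 3.1.** *If $Y$ agrees with $X$ on $D_k(X)$, then $\min(\kappa_X,k)=\min(\kappa_Y,k)$ on histories, runs, and local states. In particular, $D_k(Y)=D_k(X)$.*

**Proof.** For histories, we use induction on length. An initial history has rank 0 under every protocol. Suppose that the claim holds for $h$. If both ranks of $h$ are at least $k$, the same is true of its extensions. Otherwise, the two ranks are equal and less than $k$. Every local state at the end of $h$ then has $X$-rank less than $k$, so $X$ and $Y$ prescribe the same actions there. Hence the next round adds the same number of deviations under both. The claims for runs and local states follow by taking suprema and minima, respectively. ∎

Say that $X$ is *$k$-sound* if the test holds at every member of $X$ that has rank $k$. By Lemma 2.1, this says that every run of rank $k$ that passes through a member of $X$ of rank $k$ satisfies $\varphi$. Lemma 3.1 therefore gives the following fact.

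$$\text{If $X$ is $k$-sound and $Y$ agrees with $X$ on $D_{k+1}(X)$, then $Y$ is $k$-sound.}\tag{1}$$

The next lemma says that an agent that starts to skip in a state where its test holds does not invalidate any other skip of the same rank. This is where we use the fact that the goal is common.

**Lemma 3.2.** *Suppose that $X$ is $k$-sound, that $\ell\in L\setminus X$ has rank $k$, and that the test holds at $\ell$ relative to $X$. Then $Y=X\cup\{\ell\}$ is $k$-sound. If $k=0$ and $X$ achieves $\varphi$, then so does $Y$.*

**Proof.** Let $r$ be a run with $\kappa_Y(r)=k$.

First suppose that $r$ passes through $\ell$. By A1, it does so only once. The prefix ending with $\ell$ thus has the same rank under $X$ and $Y$. This rank is at least $\kappa_X(\ell)=k$, so it equals $k$, and $r$ follows $Y$ from then on. Hence $r$ is a test run for $\ell$ relative to $X$, and satisfies $\varphi$.

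Now suppose that $r$ does not pass through $\ell$, so that $\kappa_X(r)=k$. If $k=0$ and $X$ achieves $\varphi$, then $r$ satisfies $\varphi$; this completes the proof of the second claim. For the first, suppose that $r$ passes through some $\ell'\in Y$ with $\kappa_Y(\ell')=k$. Then $\ell'\in X$. The run $r$ shows that $\kappa_X(\ell')\le k$. Since $Y$ agrees with $X$ on $D_k(X)$, Lemma 3.1 shows that $\kappa_X(\ell')\ge k$. As $X$ is $k$-sound, $r$ satisfies $\varphi$. ∎

### 3.2 Safety Goals

By (1), the skips at rank $k$ remain justified whatever we later do at higher ranks. The actions at rank $k$ are more delicate, since the test that justifies an action looks at runs of rank $k+1$. We handle this by skipping as early as possible. Each remaining action then turns out to be necessary however the higher ranks are filled in.

**Theorem 3.3.** *Let $\varphi$ be a safety goal in a context satisfying A1 and A2. Then $\mathsf{Lazy}(Q,\varphi)$ has an implementation, for every $Q$. If some $Y\subseteq L$ achieves $\varphi$, then some implementation achieves $\varphi$.*

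**Proof.** Well-order $L$ so that states with earlier times come first. Order the subsets of $L$ lexicographically: $Y$ is greater than $Z$ if the first state on which they differ belongs to $Y$. Give $2^L$ the product topology, in which it is compact. Every nonempty closed set $V\subseteq 2^L$ has a greatest member. To find it, go through the states in order, including each one if some member of $V$ that agrees with the earlier decisions does so. By compactness, the decisions remain consistent with $V$ at limit stages.

For $Z\subseteq L$, let $V_k(Z)$ consist of the $k$-sound sets that agree with $Z$ on $D_k(Z)$. It contains $Z\cap D_k(Z)$, which has no members of rank $k$ by Lemma 3.1.

We claim that $V_k(Z)$ is closed. Agreement on $D_k(Z)$ is a closed condition, so suppose that $Y$ agrees with $Z$ there but is not $k$-sound. Then some run of $Y$-rank $k$ violates $\varphi$ and passes through a state $\ell\in Y\setminus D_k(Z)$. Let $h$ be a bad prefix of this run that is long enough to contain $\ell$. Let $Y'$ agree with $Z$ on $D_k(Z)$, and with $Y$ on the finitely many local states in $h$. By A2, $h$ extends to a run of $Y'$-rank at most $k$. This run violates $\varphi$ and passes through $\ell\in Y'$. Since $\ell\notin D_k(Z)=D_k(Y')$, both the run and $\ell$ have $Y'$-rank exactly $k$. Thus $Y'$ is not $k$-sound, which proves the claim.

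The same argument, applied to a bad prefix of rank 0, shows that the set of all $Y\subseteq L$ that achieve $\varphi$ is closed. Let $U_0$ be this set if it is nonempty, and the set $V_0(\emptyset)$ of all 0-sound sets otherwise. Inductively, let $X_k$ be the greatest member of $U_k$, and let $U_{k+1}=V_{k+1}(X_k)$. Each $X_k$ is $k$-sound.

Let $E_k=D_{k+1}(X_k)$. Since $X_{k+1}$ agrees with $X_k$ on $E_k$, Lemma 3.1 gives $E_k\subseteq E_{k+1}$. Every $\ell\in L$ belongs to $E_k$ once $k\ge n\cdot\mathit{time}(\ell)$. Hence there is a unique set $X$ that agrees with $X_k$ on $E_k$ for every $k$. By Lemma 3.1, $E_k$ consists of the states in $L$ of $X$-rank at most $k$, and $X$ has the same runs of rank 0 as $X_0$. So $X$ achieves $\varphi$ if $X_0$ does. By (1), $X$ is $k$-sound for all $k$. That is, the test holds at every member of $X$.

It remains to show that the test fails at all other states of $L$. Suppose that it holds at some $\ell\notin X$, with $\kappa_X(\ell)=k$ and $\mathit{time}(\ell)=m$. Let $Z$ agree with $X_k$ on states of time at most $m$, and with $X$ on later states. Then $Z$, $X$, and $X_k$ all agree on $E_k$. It follows from (1) and Lemma 3.1 that $Z\in U_k$, that $\kappa_Z(\ell)=k$, and that $\ell\notin Z$.

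Moreover, $\ell$ has the same test runs relative to $Z$ as relative to $X$. The histories of rank $k$ are the same. The local states at the ends of these histories have rank at most $k$, so the two protocols prescribe the same actions there. After time $m$, the protocols coincide.

Lemma 3.2 therefore applies to $Z$ and $\ell$. Since adding $\ell$ changes no state of rank less than $k$, we get $Z\cup\{\ell\}\in U_k$. But $\ell$ is the only state of time at most $m$ on which $Z\cup\{\ell\}$ differs from $X_k$. So $Z\cup\{\ell\}$ is greater than $X_k$, a contradiction. ∎

The theorem requires neither perfect recall nor finite branching. Note also that if $Q$ achieves $\varphi$, then so does *every* implementation $X$. A run that follows $X$ either avoids the states of $X$, in which case it follows $Q$, or satisfies $\varphi$ by 0-soundness.

### 3.3 Analysis of Other Goals

To state a converse, we need goals that make sense across contexts. Fix a set $\Lambda$ of labels, such as the truth assignments to some primitive propositions. A *specification* is a set $A\subseteq\Lambda^\omega$. It is a *safety property* if every sequence outside $A$ has a finite prefix with no extension in $A$. In a context whose global states are labeled, let $\varphi_A$ consist of the runs whose label sequences are in $A$.

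**Lemma 3.4.** *If $A$ is not a safety property, then there are a one-agent context satisfying A1 and A2 and a protocol $Q$ achieving $\varphi_A$ such that $\mathsf{Lazy}(Q,\varphi_A)$ has no implementation.*

**Proof.** There are a sequence $x\notin A$ and sequences $y^j\in A$, for $j\ge0$, such that $y^j$ agrees with $x$ in positions $0,\dots,j$. The agent has two actions, $\mathsf{skip}$ and $\mathsf{act}$, and its local state is the list of its past actions. The environment makes no choices, and all runs are admissible. The label at time $m$ is $y^j(m)$ if the agent first acted at time $j<m$, and is $x(m)$ if it has not yet acted. Thus a run satisfies $\varphi_A$ iff the agent acts at some time. Let $Q$ always act.

Let $\ell_m$ be the state reached by skipping $m$ times. By Lemma 2.1, an implementation acts at $\ell_m$ iff it acts at no $\ell_j$ with $j>m$. If it acts at some $\ell_m$, then it acts at no later $\ell_j$, and so must act at $\ell_{m+1}$. If it acts at no $\ell_m$, then it must act at $\ell_0$. Both cases are contradictory. ∎

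The last paragraph is Yablo's argument. Similar arguments are used to rule out pure subgame-perfect equilibria in stopping games [Solan and Vieille 2003]. Since $\varphi_A$ is a safety goal whenever $A$ is a safety property, Theorem 3.3 and Lemma 3.4 give our characterization.

**Theorem 3.5.** *With belief and closeness as in Section 2, a specification $A$ is a safety property iff $\mathsf{Lazy}(Q,\varphi_A)$ has an implementation for every labeled context satisfying A1 and A2 and every protocol $Q$.*

The theorem also holds for the *characteristic* ranking generator of Halpern and Moses, which gives rank 1 to every run containing a deviation. In states that arise when the protocol is followed, the two generators give the same test. In any other state $\ell$, the characteristic generator makes the test hold iff every run in which the agent skips at $\ell$ satisfies $\varphi$. This condition does not mention the protocol. For existence, use it to define $X$ outside $E_0$, and let $X$ agree with $X_0$ on $E_0$. The argument for rank 0 in Theorem 3.3 uses only this agreement. For the converse, the condition fails at every $\ell_m$ in Lemma 3.4. An implementation that first acts at $\ell_m$ must thus act at $\ell_{m+1}$, which makes the test hold at $\ell_m$. One that acts at no $\ell_m$ is ruled out as before.

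We now return to the ranking $\sigma^*$ and to bit transmission. Halpern and Moses give de facto implementations of $\mathsf{BT}^{>}$ in each of their three contexts. None of them can be made exact.

**Proposition 3.6.** *With belief and closeness as in Section 2, $\mathsf{BT}^{>}$ has no implementation in $\gamma_1$, $\gamma_2$, or $\gamma_3$.*

**Proof.** Suppose that $P$ is an implementation. For $u\in\{0,1\}^*$, let $\ell_u$ be the state in which $S$ has bit 0, has received nothing, and has performed the actions listed in $u$, where 1 stands for sending. The histories of least rank that end with $\ell_u$ are those in which $R$ has always skipped.

Extend $u$ to an infinite sequence by following $P$. Call $u$ *good* if this sequence contains a 1 (in the case of $\gamma_1$ and $\gamma_2$) or infinitely many 1s (in the case of $\gamma_3$). These are exactly the conditions under which delivery is guaranteed. By Lemma 2.1, $P$ skips at $\ell_u$ iff $u0$ is good.

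Suppose that $u$ is not good. Then $P$ cannot skip at $\ell_u$, for then $u0$ would be good and would have the same extension as $u$. So $P$ sends, and $u1$ is not good. By induction, $P$ sends forever after $u$, so $u$ is good after all. Hence every $u$ is good, and $P$ skips at every $\ell_u$. But then the empty sequence is not good. ∎

A deadline removes the difficulty. In $\gamma_1$, the goal that the bit arrive by time $T\ge5$ is a safety goal, so its lazy program has an implementation. A sender that has been silent until time $T-5$ must send then. It may therefore skip at all earlier times. Thus, in its actual runs, an implementation sends a single message, at time $T-5$.

## 4 The Complexity of Implementations

Both lower bounds in this section rest on the same idea. An agent disregards a situation if its local state has an explanation with fewer deviations. So we can make one agent's test depend on a second agent's action without making the second depend on the first.

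To control ranks, we use an agent called the *trembler*. Its default protocol always skips, as the receiver's does, so each time it acts it deviates. The other agents choose between $\mathsf{skip}$ and $\mathsf{act}$ when the environment asks them a question, and can only skip at other times. Their default is to act whenever they are asked.

### 4.1 Finite Contexts

A *finite context* is given by listing its tree of histories up to a horizon $H$, together with the local states and the protocol $Q$. From time $H$ on, only $\mathsf{skip}$ is available. All runs are admissible. Each leaf is marked good or bad, and the goal is to pass through a good leaf. This is a safety goal, so an implementation exists.

Recall that PLS is the class of problems of finding a local optimum when an initial solution, the value of a solution, and an improving neighbor (if there is one) can be computed in polynomial time [Johnson, Papadimitriou, and Yannakakis 1988]. The following problem, ITER, is PLS-complete [Morioka 2001; see Fearnley et al. 2023]. View $\{0,1\}^N$ as the set of $N$-bit numbers. Given a circuit for a function $f$ on this set with $f(y)\ge y$ for all $y$ and $f(0)>0$, call $y$ *live* if $f(y)>y$. The problem is to find a live $y$ such that $f(y)$ is not live.

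**Theorem 4.1.** *Finding an implementation of $\mathsf{Lazy}(Q,\varphi)$ in a finite context is PLS-complete. It is PLS-hard even to find the runs of rank 0 of an implementation, and even if there are five agents with perfect recall and $Q$ both achieves $\varphi$ and de facto implements the program.*

**Proof.** For membership, call $X$ feasible if it is $k$-sound for all $k$. The empty set is feasible, and ranks and tests can be computed in polynomial time. The value of $X$ is a binary number with one digit for each pair $(k,\ell)$, where $k\le nH$ and $\ell\in L$. The digit is 1 iff $\ell\in X$ and $\kappa_X(\ell)=k$. The digits are ordered, most significant first, by $k$ and then by $\mathit{time}(\ell)$.

If a feasible $X$ is not an implementation, then the test holds at some $\ell\in L\setminus X$, say of rank $k$. Let $Y=X\cup\{\ell\}$ and $Y'=Y\cap D_{k+1}(Y)$. By (1) and Lemma 3.2, $Y$ and $Y'$ are $j$-sound for all $j\le k$. By Lemma 3.1, $Y'$ has no members of higher rank, so it is feasible. Lemma 3.1 also shows that $Y'$ has the same digits as $X$ for ranks below $k$, and the same digits as $Y$ for rank $k$. States of time at most $\mathit{time}(\ell)$ have the same ranks under $X$ and $Y$. So the first digit on which $X$ and $Y'$ differ is $(k,\ell)$, and $Y'$ has the greater value. Taking these sets $Y'$ as the neighbors of $X$, every local optimum is an implementation.

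For hardness, we reduce from ITER. We first describe a network of Boolean wires, which has three kinds of parts.

* *Probes.* For $k=1,\dots,N$, there are a wire $w_k$ and an $N$-tuple of wires $b_k$. These are the inputs of the network. Every other wire is a gate with at most two inputs.
* *The main circuit.* This computes $y^*=\max_k b_k$ and $f(y^*)$.
* *Registers.* For $k=0,\dots,N$, register $k$ consists of an $N$-tuple of gates $y_k$ and the gates of a *verifier*. The gates $y_0$ copy $y^*$. Verifier 0 reads all of $y_0$, and accepts iff it solves the instance. For $k\ge1$, the gates $y_k$ copy $f(y^*)$. Verifier $k$ reads $y_k$ and $w_1,\dots,w_{k-1}$, and accepts iff $y_k$ is live and $y_k\ge w_1\cdots w_{k-1}10\cdots0$.

We assign the wires to three agents, the *workers*. A gate and its inputs must have pairwise different owners, as must corresponding bits $b_{k,i}$ and $y_{k,i}$. To arrange this, give the wires $b_{k,i}$ to worker 2 and the rest to worker 1. Then insert two identity gates, with suitable owners, on each connection. Those inserted in front of a verifier gate count as part of that verifier, and the others as part of the main circuit.

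Give each wire $v$ a *level* $\rho(v)$. Let $\rho(w_k)=2k+1$. Number the other wires consecutively from $2N+2$, so that each gate has a higher level than its inputs. Let $D$ be one more than the highest level.

The five agents are the workers, the trembler, and a *gatekeeper*. Each agent knows only the time, the questions it has been asked, and its own actions. The environment initially chooses a *scenario*, which has a level $\rho$ and proceeds in three phases.

First, the trembler is asked at times $0,\dots,\rho-1$. If it ever skips, the questioning stops and the run is good. Second, the scenario may try to *open* a register $k$. Starting at time $D$, the gatekeeper is asked "$k$" in each round until it has either acted or skipped $D$ times. In the latter case the opening *succeeds*. Third, at time $2D$, some wires are asked, meaning that each one's name is given to its owner. We read the answer $\mathsf{skip}$ as 1 and $\mathsf{act}$ as 0.

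There are three kinds of scenario.

* *The definition of a gate $v$* has level $\rho(v)$ and no opening. It asks $v$ and its inputs. The run is bad iff $v$ answers 1 while the gate's function, applied to the answers of the inputs, gives 0.
* *The definition of a probe $v$*, where $v$ is $w_k$ or $b_{k,i}$, has level $\rho(v)$. It tries to open register $k$, and then asks $v$. If $v=b_{k,i}$ and the opening succeeded, it also asks $y_{k,i}$. The run is bad iff $v$ answers 1 and either the opening failed or $y_{k,i}$ was asked and answered 0.
* *The check of a gate $v$ of verifier $k$* has level $2k$, and tries to open register $k$. If the gatekeeper acts at the first question, the run is good; if it acts at a later question, the run is bad. No wires are asked in these cases. If the opening succeeds, $v$ and its inputs are asked. The run is then good iff the answers obey the gate and, if $v$ is the verifier's output, $v$ answers 1.

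Each scenario contributes $O(D)$ leaves, so the tree has polynomial size. The set $L$ has one state for each wire. It also has states $g_{k,d}$, for $0\le d<D$, in which the gatekeeper is asked "$k$" after $d$ skips.

Under $Q$, either the trembler skips at once or, in scenarios of level 0, the gatekeeper acts at once. So $Q$ achieves the goal. The only state of $L$ that arises is $g_{0,0}$, and the test fails there because $Q$ acts at $g_{0,1}$. So $Q$ is a de facto implementation.

Now let $X$ be an implementation. Give a wire the value 1 iff its state is in $X$. Let $x_k=1$ if these values obey all the gates of verifier $k$ and give it output 1, and let $x_k=0$ otherwise. We establish three facts.

(a) *For all $d$, we have $g_{k,d}\in X$ iff $x_k=1$.* The rank of a history ending with $g_{k,d}$ is the level of its scenario plus the number of $d'<d$ with $g_{k,d'}\notin X$. The checks of verifier $k$ have a lower level than the other scenarios that open register $k$. So the test runs for $g_{k,d}$ come from exactly these checks. The test thus holds iff $x_k=1$ and $g_{k,d'}\in X$ for all $d'>d$. The claim follows by downward induction on $d$.

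(b) *For $k\ge 1$, we have $w_k=x_k$, and $b_k$ equals $y_k$ if $x_k=1$ and $0$ otherwise. The gates of the main circuit have the correct values.* Each of these wires $v$ is asked in its own definition, in a unique history of rank $\rho(v)$. Any other scenario that asks $v$ has a higher level. Indeed, it is either the definition of a gate that reads $v$ or, if $v=w_j$, a check of level $2k>2j+1$. So the only test run for $v$ comes from its definition. The claim now follows from Lemma 2.1 and (a).

(c) *If $x_k=0$, then verifier $k$ rejects the number that $y_k$ is meant to copy.* Besides being asked in definitions of gates, a wire $v$ of register $k$ may be asked in checks and in definitions of probes. But this happens only after register $k$ has been opened. By (a), that takes $D>\rho(v)$ deviations. So, as in (b), every gate of register $k$ has the correct value. Since $x_k=0$, the output must be 0.

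Let $x=x_1\cdots x_N$. By (b), each $b_k$ is either 0 or is accepted by verifier $k$. In both cases it is live, so $y^*$ is live. We also have $y^*\ge x$. This is clear if $x=0$. Otherwise, if $k$ is the last index with $x_k=1$, then
$$b_k\ge x_1\cdots x_{k-1}10\cdots0=x.$$
Hence $f(y^*)>x$. Let $j$ be the first position in which $f(y^*)$ and $x$ differ. Then $x_j=0$ and $f(y^*)\ge x_1\cdots x_{j-1}10\cdots0$. By (c), verifier $j$ rejects $f(y^*)$, so $f(y^*)$ is not live. Thus $y^*$ solves the instance.

Verifier 0 therefore accepts $y^*$, and (c) shows that $x_0=1$. So $y_0$ solves the instance too. The checks of verifier 0 have level 0, and by (a) their openings succeed without any deviation. Every bit of $y_0$ can thus be read from a run of rank 0. ∎

### 4.2 Finite-State Contexts

In a *finite-state context*, the environment is a finite automaton driven by the joint actions, of which there are finitely many. Each agent observes a function of the environment's state, and this observation determines its available actions. Agents have perfect recall: a local state is the sequence of the agent's observations and actions so far. All runs are admissible, and the goal is to avoid a given set of bad states of the environment.

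Let $\emptyset^{(k)}$ denote the $k$th Turing jump of the empty set, and let $\emptyset^{(\omega)}$ be the uniform join of these sets. Recall that $\emptyset^{(\omega)}$ is Turing equivalent to the set of true sentences of first-order arithmetic.

**Theorem 4.2.** *In every finite-state context, if $Q$ is computable, then $\mathsf{Lazy}(Q,\varphi)$ has an implementation computable from $\emptyset^{(\omega)}$. There are a finite-state context with three agents and a computable $Q$ achieving $\varphi$ for which every implementation computes $\emptyset^{(\omega)}$.*

**Proof.** For the upper bound, we follow the proof of Theorem 3.3. There are finitely many histories of each length, and they can be listed effectively. So $L$ can be effectively listed in order of time, and $D_k(Z)$ is computable from $Z$.

The proof that $V_k(Z)$ is closed shows that $Y\notin V_k(Z)$ iff one of two things happens. Either $Y$ disagrees with $Z$ on $D_k(Z)$, or some history of $Y$-rank at most $k$ contains both a bad state and a member of $Y\setminus D_k(Z)$. Each has a finite witness. Hence $V_k(Z)$ is the set of infinite paths through a binary tree computable from $Z$, uniformly in $k$. By König's lemma, the jump of $Z$ decides which nodes lie on infinite paths, and so computes the greatest path. The same reasoning applies to $U_0$. Thus $X_k$ is uniformly computable from $\emptyset^{(k+1)}$. Finally, $\ell\in X$ iff $\ell\in X_k$ for $k=n\cdot\mathit{time}(\ell)$.

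For the lower bound, list the quantifier-free formulas of arithmetic as $\theta_0,\theta_1,\dots$. For $u\in\{1,\#\}^*$, let $T_0(u)$ say that $u$ has the form $1^e\#1^{m_1}\cdots\#1^{m_k}$, that the variables of $\theta_e$ are among the first $k$, and that $\theta_e(m_1,\dots,m_k)$ is true. For $k\ge1$, define
$$T_k(u)\iff \forall m\ \neg T_{k-1}(u\#1^m).$$
For even $k$, the statement $T_k(1^e)$ expresses $\forall m_1\exists m_2\cdots\exists m_k\,\theta_e$. Every sentence of arithmetic can be effectively put in this form. So it suffices to make every implementation compute $T_k(u)$, uniformly in $k$ and $u$.

Let $M$ be a deterministic one-tape Turing machine that decides $T_0$. Write its configurations as words in the usual way, and let $\mathit{next}(c)$ be the successor of a nonhalting configuration $c$. We also count each $u\in\{1,\#\}^*$ as a nonhalting configuration, whose successor is the initial configuration of $M$ on input $u$. Let $t$ and $?$ be new letters.

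The agents are the trembler and two workers. The environment spells out words to the workers in parallel, one letter per round. A worker is asked a question when it receives the letter $?$. In each round in which a $t$ is to be sent, the trembler must act. If it does not, the environment stops and the run is good. There are three kinds of scenario, for each way of naming the two workers $i$ and $j$.

1. Worker $i$ gets $c?$, where $c$ is a rejecting configuration. The run is bad iff $i$ skips.
2. Worker $i$ gets $c?$ and worker $j$ gets $\mathit{next}(c)?$. The run is bad iff $i$ skips and $j$ acts.
3. Worker $i$ gets $t^ku?$ and worker $j$ gets $t^{k-1}u\#1^m?$, where $k\ge1$, $m\ge0$, and $u\in\{1,\#\}^*$. The run is bad iff both skip.

In each case, the pairs of words are recognized by a finite automaton that reads them in parallel. So a finite-state environment can generate them nondeterministically, and enter a bad state when the answers call for it. Runs in which a word is never finished are good. The default protocol achieves the goal, since every bad run contains a skip in answer to a question. (Checking a computation by giving two agents successive configurations is a standard device; see Peterson and Reif [1979], Pnueli and Rosner [1990], and Berwanger and van den Bogaard [2015]. Here it is combined with ranks to obtain negation.)

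Fix an implementation. A worker's state when it is asked a question is determined by the word it has received. Let $c$ be a configuration in the computation that starts from some $u$. The question $c?$ occurs with rank 0 in a scenario of kind 1 or 2. Its occurrences in scenarios of kind 3 have positive rank, and so give no test runs. Skipping in the role of $j$ in kind 2 is never bad.

By Lemma 2.1, a worker therefore acts at $c?$ if $c$ is rejecting, and skips if $c$ is accepting. Otherwise, it skips iff the other worker skips at $\mathit{next}(c)?$. Since $M$ halts, backward induction shows that each worker skips at $u?$ iff $T_0(u)$.

For $k\ge1$, the question $t^ku?$ occurs only in scenarios of kind 3. It occurs with rank $k$ in the role of $i$, and with rank at least $k+1$ in the role of $j$. Only the first role gives test runs. Hence a worker skips at $t^ku?$ iff, for every $m$, the other worker acts at $t^{k-1}u\#1^m?$. By induction on $k$, it skips at $t^ku?$ iff $T_k(u)$. ∎

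## 5 Discussion

For knowledge-based programs, little depends on the choice between de facto and exact implementation. With counterfactual tests, the choice affects both whether implementations exist and how hard they are to find. In the synchronous setting considered here, a common safety goal is enough to ensure that no agent needs to rely on a threat to disobey its own program.

Synchrony cannot simply be dropped. Consider an agent with a single local state and the safety goal of skipping at most once. If its protocol acts, then the test holds, and if its protocol skips, then the test fails. It would be interesting to know how much an asynchronous agent must remember for Theorem 3.3 to hold.

Theorem 3.5 concerns implementability in all contexts. Other goals may be implementable in particular contexts, and ignorance can help. Suppose that two agents know the time and their own past actions, cannot observe each other, and want to act simultaneously at some time. Let each act at time 0, and afterwards skip iff it did act at time 0. This is an exact implementation. An agent that misses time 0 believes that the other will never act again, so its test fails, as its protocol requires. We do not have a characterization of the contexts in which agents can create deadlines for each other in this way.

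Finally, our goals are sets of runs. Halpern and Moses also consider the goal that the receiver eventually have a correct belief about the bit. The runs that satisfy such a goal vary with the protocol, so Lemma 3.2 does not apply. Which goals involving belief always have exact implementations remains open.
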